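# SHARP STEP SIZE CONDITIONS FOR THE PROXIMAL SP-ITERATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal SP-iteration alternates a proximal step of size $\lambda_n$ for a proper, convex and lower semi-continuous function with Mann steps for finitely many nonexpansive mappings. Assuming that some minimizer is a common fixed point, we determine how small the steps may be if the iteration is always to converge weakly to such a point. For nonincreasing steps and constant Mann coefficients in $(0,1)$, the exact condition is $\inf\lambda_n>0$ for compact-valued mappings with the endpoint condition, $\inf\sqrt n\,\lambda_n>0$ for single-valued mappings (provided $\lambda_{n+1}/\lambda_n=1+O(1/n)$), and $\inf n\lambda_n>0$ for one projection or proximal mapping. In particular, the classical condition $\sum\lambda_n=\infty$ is insufficient even for the projection onto a hyperplane. If the function has closed domain, the classical condition is exact in all three cases.

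*2010 Mathematics Subject Classification:* 47H09, 47H10, 47J25, 90C25.

*Keywords:* Proximal point algorithm, SP-iteration, multivalued mapping, weak convergence, vanishing step size.

## 1. Introduction

Let $H$ be a real Hilbert space and let $f:H\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. The proximal point algorithm of Martinet [15] and Rockafellar [19] seeks a minimizer of $f$ by iterating $x_{n+1}=J_{\lambda_n}x_n$, where $\lambda_n>0$ and

$$J_\lambda x=\operatorname*{arg\,min}_{y\in H}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.$$

Brézis and Lions [5] proved that the iterates converge weakly to a minimizer, if there is one, whenever

$$\sum_{n=1}^\infty\lambda_n=\infty. \tag{1.1}$$

To find a minimizer that is also a common fixed point of multivalued nonexpansive mappings, Aggarwal, Uddin, Pakkaranang, Wairojjana and Cholamjiak [1] followed each proximal step by the SP-iteration of Phuengrattana and Suantai [18]. For $m$ mappings, their scheme reads

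$$\begin{cases} z_{n,0}=w_n=J_{\lambda_n}x_n,\\ z_{n,i}=(1-\alpha_{n,i})z_{n,i-1}+\alpha_{n,i}q_{n,i},\quad q_{n,i}\in T_iz_{n,i-1}\quad(1\le i\le m),\\ x_{n+1}=z_{n,m}.\end{cases} \tag{1.2}$$

They obtained weak convergence for $m=3$, with coefficients bounded away from $0$. Their proof uses the endpoint condition $T_ip=\{p\}$ and a bound $\alpha_{n,i}\le b<1$, and we make both explicit. Like the related theorems in [7, 8], their result replaces (1.1) by the much stronger hypothesis $\inf\lambda_n>0$.

Vanishing steps matter because they are used to minimize $f$ over the fixed point set when that set may contain no unconstrained minimizer. For splitting with such steps, Passty [17] proved convergence of weighted averages. Results on the iterates of related schemes were obtained by Cabot [6], by Attouch, Czarnecki and Peypouquet [2] and by Iiduka [13], under additional hypotheses such as compactness or restrictions on the decay of the parameters.

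In this paper, we find necessary and sufficient conditions. Suppose that the coefficients are constants in $(0,1)$, that $\{\lambda_n\}$ is nonincreasing, and that some minimizer of $f$ is a common fixed point. Then (1.2) converges weakly to such a point for all data of a given class exactly under the following conditions.

| Class of data | Exact condition | Result |
|---|---|---|
| multivalued mappings with the endpoint condition | $\inf\lambda_n>0$ | Theorem 3.8 |
| single-valued mappings, when $\lambda_{n+1}/\lambda_n=1+O(1/n)$ | $\inf\sqrt n\,\lambda_n>0$ | Theorem 3.9 |
| one projection or proximal mapping | $\inf n\lambda_n>0$ | Theorem 3.10 |
| any of these, with $\operatorname{dom}f$ closed | $\sum\lambda_n=\infty$ | Corollary 3.3 |

Thus the hypothesis of [1] cannot be weakened for nonincreasing steps, although it can be weakened considerably if the mappings are single-valued or the function is real-valued. In the first and last rows we also obtain exact criteria for arbitrary positive steps and arbitrary coefficients in $[a,b]\subset(0,1)$. The last row comes from Theorem 3.2, which lets the $m+1$ parameter sequences vanish at different, comparable speeds. Under an exact penalty inequality and a summability condition, that theorem also covers constrained minimization.

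The sufficiency parts of the first three rows adapt familiar energy and asymptotic regularity estimates (compare [2, 13]). The main contributions are the three matching counterexamples and Theorem 3.2. The examples of Genel and Lindenstrauss [10], Güler [11], Hundal [12] and, recently, Bauschke and Tung [4] concern norm convergence, and their iterates still converge weakly. Ours have no weak limit.

We borrow from [10] the idea of prescribing an orbit and then extending the mapping, and from [12] the use of a cone close to a hyperplane. The comparison of two weak cluster points in Theorem 3.2 is in the spirit of Dye and Reich [9].

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of $H$, and $K(C)$ is the family of its nonempty compact subsets, with the Pompeiu–Hausdorff metric $\mathcal H$. A mapping $T:C\to K(C)$ is *nonexpansive* if $\mathcal H(Tx,Ty)\le\|x-y\|$ for all $x,y\in C$. We put $F(T)=\{x:x\in Tx\}$. The *endpoint condition* requires $Tp=\{p\}$ for every $p\in F(T)$. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

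A *problem* consists of $H$, $C$, nonexpansive mappings $T_1,\dots,T_m:C\to K(C)$ with the endpoint condition, and a proper, convex and lower semi-continuous function $f$ with $\operatorname{dom}f\subset C$ that attains a finite minimum $f^*$ on $\bigcap_iF(T_i)$. The set where this minimum is attained is denoted by $\mathcal F$. The problem is *consistent* if $f^*=\min_Hf$. In that case, as in [1],

$$\mathcal F=F(T_1)\cap\dots\cap F(T_m)\cap\operatorname*{arg\,min}_{H}f .$$

The parameters $\{\lambda_n\}$, $\{\alpha_{n,i}\}$ are *admissible* for a class of problems if (1.2) converges weakly to a point of $\mathcal F$ for every problem in the class, every $x_1\in C$ and every choice of the $q_{n,i}$.

A *proximal mapping* is the mapping $J_1$ of some proper, convex and lower semi-continuous function. Its fixed points are the minimizers of that function. Projections onto nonempty closed convex sets are examples.

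**Lemma 2.1.** ([3, 16]) *Let $\lambda,\mu>0$ and $x,c\in H$.*

(i) *$J_\lambda$ is nonexpansive, and $w=J_\lambda x$ if and only if $x-w\in\lambda\partial f(w)$.*

(ii) *$\|J_\mu x-J_\lambda x\|\le|1-\mu/\lambda|\,\|x-J_\lambda x\|$.*

(iii) *$\|J_\lambda x-c\|^2\le\|x-c\|^2-\|x-J_\lambda x\|^2+2\lambda\big(f(c)-f(J_\lambda x)\big)$.*

(iv) *A convex combination of two proximal mappings is a proximal mapping.*

**Lemma 2.2.** ([14]) *Let $T:C\to K(C)$ be nonexpansive. If $x_n\in C$, $x_n\rightharpoonup x$ and $\operatorname{dist}(x_n,Tx_n)\to0$, then $x\in Tx$.*

We also need a known form of Kirszbraun's extension theorem.

**Lemma 2.3.** *Let $\emptyset\ne D\subset H$, and let $R:D\to H$ be nonexpansive with $\|Rx-x\|<\eta$ on $D$. Then $R$ has a nonexpansive extension to $H$ with $\|Rx-x\|\le\eta$ everywhere.*

*Proof.* Put $A=(I-R)/2$. The set $\{(Ax,x-Ax):x\in D\}$ is monotone, so it lies in the graph of a maximal monotone operator $M$. Let $N_B$ be the normal cone operator of the closed ball $B$ of radius $\eta/2$ about $0$. Since $\operatorname{dom}M$ meets the interior of $B$, the sum $M+N_B$ is maximal monotone by Rockafellar's sum theorem [3]. By Minty's theorem [3], $\tilde A=(I+M+N_B)^{-1}$ is firmly nonexpansive and defined on $H$. It extends $A$ and takes values in $B$. Hence $I-2\tilde A$ is the required extension. □

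## 3. Main results

For a sequence generated by (1.2), put $d_{n,i}=\|q_{n,i}-z_{n,i-1}\|$.

**Lemma 3.1.** *Consider a problem, and let $0<\alpha_{n,i}\le b<1$. Suppose that for some $\kappa\ge0$,*

$$f^*\le f(x)+\kappa\max_i\operatorname{dist}(x,T_ix)\quad(x\in C),\qquad \sum_{n}\sum_i\frac{\kappa^2\lambda_n^2}{\alpha_{n,i}}<\infty. \tag{3.1}$$

*(For a consistent problem this holds with $\kappa=0$.) Then:*

(i) *$\lim_n\|x_n-p\|$ exists for every $p\in\mathcal F$;*

(ii) *$\sum_n\big(\lambda_n|f(w_n)-f^*|+\|x_n-w_n\|^2+\sum_i\alpha_{n,i}d_{n,i}^2\big)<\infty$, and so $z_{n,i}-x_n\to0$ for every $i$;*

(iii) *at most one weak cluster point of $\{x_n\}$ lies in $\mathcal F$.*

*Proof.* If $c\in F(T_i)$, the endpoint condition gives $\|q_{n,i}-c\|\le\|z_{n,i-1}-c\|$. Therefore

$$\|z_{n,i}-c\|^2\le\|z_{n,i-1}-c\|^2-(1-b)\alpha_{n,i}d_{n,i}^2. \tag{3.2}$$

The function $x\mapsto\operatorname{dist}(x,T_ix)$ is $2$-Lipschitz, so $\operatorname{dist}(w_n,T_iw_n)\le2\sum_jd_{n,j}$. By (3.1),

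$$4\lambda_n(f^*-f(w_n))^+\le8\kappa\lambda_n\sum_id_{n,i}\le\frac{1-b}2\sum_i\alpha_{n,i}d_{n,i}^2+\tau_n,$$

where $\tau_n=\sum_i32\kappa^2\lambda_n^2/((1-b)\alpha_{n,i})$ is summable. Combining this with (3.2) and Lemma 2.1(iii), we get for $p\in\mathcal F$

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\lambda_n|f(w_n)-f^*|-\|x_n-w_n\|^2-\frac{1-b}2\sum_i\alpha_{n,i}d_{n,i}^2+\tau_n .$$

This proves (i) and (ii). If $p,p'\in\mathcal F$ are weak cluster points, then $\langle x_n,p-p'\rangle$ converges by (i), which forces $p=p'$. □

Two positive sequences are called *comparable* if at least one of them is bounded by a constant multiple of the other.

**Theorem 3.2.** *Under the hypotheses of Lemma 3.1, suppose that $\operatorname{dom}f$ is closed and that the sequences $\{\min\{\lambda_n,1\}\},\{\alpha_{n,1}\},\dots,\{\alpha_{n,m}\}$ are pairwise comparable. If $\sum_n\lambda_n=\infty$ and $\sum_n\alpha_{n,i}=\infty$ for every $i$, then $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

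*Proof.* Put

$$t_{n,0}=\min\{\lambda_n,1\},\qquad\delta_{n,0}=|f(w_n)-f^*|,\qquad F_0=\{x:f(x)\le f^*\},$$

and for $i\ge1$ put $t_{n,i}=\alpha_{n,i}$, $\delta_{n,i}=d_{n,i}^2$ and $F_i=F(T_i)$. Then $\sum_nt_{n,i}=\infty$ and $\sum_nt_{n,i}\delta_{n,i}<\infty$ for $0\le i\le m$. By Lemma 2.2, Lemma 3.1(ii) and weak lower semi-continuity,

$$x_{n_k}\rightharpoonup c\ \text{ and }\ \delta_{n_k,i}\to0\quad\Longrightarrow\quad c\in F_i. \tag{3.3}$$

List the indices as $i_0,\dots,i_m$ so that $t_{n,i_{j+1}}=O(t_{n,i_j})$. Define

$$G_{-1}=H,\qquad G_j=F_{i_0}\cap\dots\cap F_{i_j},\qquad D_{n,j}=\delta_{n,i_0}+\dots+\delta_{n,i_j}.$$

Then $\sum_nt_{n,i_j}D_{n,j}<\infty$, so $\liminf_nD_{n,j}=0$. In particular, $\{x_n\}$ has a weak cluster point $p\in G_m=\mathcal F$, and by Lemma 3.1(iii) it has no other in $G_m$. Let $\rho=\lim\|x_n-p\|$.

We show by downward induction that $p$ is the only weak cluster point in each $G_j$. Assume this for some $j\ge0$, and let $x_{k_r}\rightharpoonup c\in G_{j-1}$. Since $w_{k_r}\rightharpoonup c$ and $\operatorname{dom}f$ is closed and convex, we have $f(c)<\infty$.

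Choose positive numbers $\sigma_r\to0$ with $\sum_{n\ge k_r}t_{n,i_j}D_{n,j}\le\sigma_r^2$. Let $l_r$ be the first index $l\ge k_r$ with $D_{l,j}\le\sigma_r$. By (3.3) and the induction hypothesis, $x_{l_r}\rightharpoonup p$. Moreover, $\sum_{k_r\le n<l_r}t_{n,i_j}\le\sigma_r$. Since $c\in G_{j-1}$, it follows that

$$\sum_{k_r\le n<l_r}t_{n,i}\to0\qquad\text{for every $i$ with }c\notin F_i. \tag{3.4}$$

If $c\notin F_0$, then (3.4) also holds with $\lambda_n$ in place of $t_{n,0}$.

Consider the squared distance to $c$. A proximal step increases it by at most $2\lambda_n(f(c)-f^*)^++2\lambda_n\delta_{n,0}$. The $i$-th Mann step does not increase it if $c\in F_i$, by (3.2). Otherwise that step increases it by $O(\alpha_{n,i})$, because the $z_{n,i}$ and $q_{n,i}$ are bounded. Hence (3.4) and Lemma 3.1(ii) give

$$\limsup_r\big(\|x_{l_r}-c\|^2-\|x_{k_r}-c\|^2\big)\le0.$$

On the other hand, expanding about $p$ shows that

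$$\|x_{l_r}-c\|^2\to\rho^2+\|c-p\|^2,\qquad\|x_{k_r}-c\|^2\to\rho^2-\|c-p\|^2.$$

Thus $c=p$, which completes the induction. Since $G_{-1}=H$, we obtain $x_n\rightharpoonup p$. □

From now on, $0<a\le b<1$.

**Corollary 3.3.** *Let $\alpha_{n,i}\in[a,b]$. The parameters are admissible for the consistent problems with $\operatorname{dom}f$ closed if and only if $\sum\lambda_n=\infty$.*

*Proof.* Comparability is automatic, so Theorem 3.2 gives sufficiency. For necessity take $H=C=\mathbb R$, $f(x)=x^2/2$ and $T_i=I$, so that $x_{n+1}=x_n/(1+\lambda_n)$. □

We now drop the assumption on the domain. The next two lemmas give a test for convergence and a test for divergence.

**Lemma 3.4.** *Consider a consistent problem with $\alpha_{n,i}\in[a,b]$. Suppose that there are integers $L_n\ge0$ with*

$$\liminf_n\sum_{k=n}^{n+L_n}\lambda_k>0,\qquad\lim_n\sum_{k=n}^{n+L_n}\|x_{k+1}-x_k\|=0.$$

*Then $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

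*Proof.* Let $k_n$ minimize $f(w_k)$ over $n\le k\le n+L_n$. By the hypotheses and Lemma 3.1(ii), we have $f(w_{k_n})\to f^*$, $w_{k_n}-x_n\to0$ and $d_{n,i}\to0$. Every weak cluster point therefore lies in $\mathcal F$, and Lemma 3.1(iii) applies. □

**Lemma 3.5.** *Let $f\ge0=f(0)$, let $S_n:H\to H$ be nonexpansive with $S_n0=0$, and let $e_*$ be a unit vector. Suppose that $\hat w_n\in H$ and $\xi_n\in\partial f(\hat w_n)$ satisfy*

$$\sum_{n\ge2}\Delta_n\le\frac15,\qquad\text{where }\Delta_n=\|S_{n-1}\hat w_{n-1}-\hat w_n-\lambda_n\xi_n\|.$$

*Suppose also that $\langle\hat w_n,e_*\rangle=0$ infinitely often and $\langle\hat w_n,e_*\rangle\ge1/2$ infinitely often. Then the sequence $x_1=\hat w_1+\lambda_1\xi_1$, $x_{n+1}=S_nJ_{\lambda_n}x_n$ has no weak limit.*

*Proof.* Put $w_n=J_{\lambda_n}x_n$. Since $\hat w_n=J_{\lambda_n}(\hat w_n+\lambda_n\xi_n)$, we have $w_1=\hat w_1$ and

$$\|w_n-\hat w_n\|\le\|w_{n-1}-\hat w_{n-1}\|+\Delta_n.$$

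So $\langle w_n,e_*\rangle$ is infinitely often at most $1/5$ and infinitely often at least $3/10$. Finally, $x_n-w_n\to0$, because $\|x_{n+1}\|^2\le\|x_n\|^2-\|x_n-w_n\|^2$. □

Our counterexamples proceed in rounds. In round $r$, the orbit travels from a unit vector $e_{r-1}$ to an orthogonal unit vector $e_r$, and on the way it acquires and loses a component along a fixed vector $e_*$. Losing that component requires a new term in $f$. This term penalizes all later visits to $e_*$, so those visits must be short when time is measured by $\sum\lambda_n$. The following lemma builds one round of $NL$ steps whose visit lasts at most $2L$ steps.

**Lemma 3.6.** *Let $0<\beta\le1$ and $0<\varepsilon\le1/4$. There is a positive integer $Q$ with the following property. Let $N\ge2$ and $L\ge QN$ be integers, and let $e,e',e_*$ be orthonormal vectors in a separable infinite-dimensional Hilbert space $E$. Then there are a nonexpansive mapping $R:E\to E$, vectors $u,v,y_0,\dots,y_{NL}$ and a number $\sigma>0$ such that:*

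(i) *$v$ is a unit vector orthogonal to $e,e',e_*$; the vector $u$ is orthogonal to $e,e'$ and all $y_j$; and $\langle u,v\rangle=1$, $0<\langle u,e_*\rangle\le\varepsilon$;*

(ii) *$y_0=e$, $\|y_{NL}+\sigma u-e'\|\le3\varepsilon$, $\|y_j\|\le1$ and $\langle y_j,e\rangle\ge0$;*

(iii) *$\langle y_j,e_*\rangle$ is nonnegative, vanishes for $j\le(N-2)L$, and is at least $1/2$ for $j=(N-1)L$;*

(iv) *$y_j+\beta(Ry_j-y_j)=y_{j+1}+\sigma u$ for $0\le j<NL$;*

(v) *$R$ fixes each point of $Z=\{se'+te_*:s,t\ge0\}$, and $\|Rx-x\|\le Q/L$ for all $x\in E$.*

*Proof.* Let $\varphi(x)$ be the positive multiple of $\cos^2(\pi x)\mathbf 1_{[-1/2,1/2]}(x)$ with norm one in $L^2(\mathbb R)$. Put $\varphi_t=\varphi(\cdot-t)$ and $\chi(t)=\langle\varphi_t,\varphi_0\rangle$. The function $\chi$ is even, and it is log-concave because it is a convolution of log-concave functions. It is nonincreasing on $[0,\infty)$, with $\chi(0)=1$, $0<\chi<1$ on $(0,1)$ and $\chi=0$ on $[1,\infty)$.

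There is a constant $K\ge1$ such that

$$\|z'\|\le K\|z\|\qquad\text{whenever }z=p\varphi_s-q\varphi_t\text{ with }p,q\ge0. \tag{3.5}$$

Indeed, $\|z\|^2=(p-q)^2+pq\|\varphi_s-\varphi_t\|^2$ and $\|z'\|^2=(p-q)^2\|\varphi'\|^2+pq\|\varphi'_s-\varphi'_t\|^2$. Here $\|\varphi_s'-\varphi_t'\|$ is bounded above, and $\|\varphi_s-\varphi_t\|$ is bounded below, by positive multiples of $\min\{1,|s-t|\}$.

Put $A=200K^2/(\beta\varepsilon^2)$. Choose $Q\ge A/\varepsilon$ so large that

$$1-Ah^2\ge\chi(\varepsilon/K)^h\qquad(0<h\le1/Q). \tag{3.6}$$

Up to an isometry, $E$ is the orthogonal sum $L^2(\mathbb R)\oplus\mathbb Rv\oplus\mathbb R\tilde v$, with $\|v\|=\|\tilde v\|=1$ and

$$e=\varphi_0,\qquad e'=\varphi_{N+\varepsilon/K},\qquad e_*=(\varphi_{N-1}+\tilde v)/\sqrt2 .$$

Set

$$h=1/L,\quad\rho=1-Ah^2,\quad y_j=\rho^j\varphi_{jh},\quad u=v+\varepsilon\tilde v,\quad\sigma=3Kh/\varepsilon.$$

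Then $\rho^{NL}\ge1-AN/L\ge1-\varepsilon$, $\|\varphi_N-e'\|\le\varepsilon$ and $\|\sigma u\|\le\varepsilon$. This gives (i)–(iii).

Define $R$ on $y_0,\dots,y_{NL-1}$ by (iv), and let it be the identity on $Z$. We check that it is nonexpansive on this set.

Let $z$ be $y_j$ or $y_j-y_l$, and let $\bar z$ be $y_{j+1}$ or $y_{j+1}-y_{l+1}$, respectively. Then $\bar z=\rho z(\cdot-h)$. By (3.5) and $Ah\le1$,

$$\|\bar z-z\|\le2Kh\|z\|,\qquad2\langle\bar z-z,z\rangle\le\|\bar z\|^2-\|z\|^2\le-Ah^2\|z\|^2. \tag{3.7}$$

For $z=y_j-y_l$ it follows that

$$\|Ry_j-Ry_l\|^2=\Big\|z+\frac{\bar z-z}\beta\Big\|^2\le\Big(1-\frac{Ah^2}\beta+\frac{4K^2h^2}{\beta^2}\Big)\|z\|^2\le\|z\|^2.$$

Next put $\delta_j=y_{j+1}-y_j+\sigma u$. By (3.7), $\|\delta_j\|<7Kh/\varepsilon$ and

$$\langle\delta_j,e_*\rangle\ge-2Kh+3Kh/\sqrt2\ge0.$$

With $t=N+\varepsilon/K-jh\ge h+\varepsilon/K$, we have

$$\langle\delta_j,e'\rangle=\rho^j\big(\rho\chi(t-h)-\chi(t)\big).$$

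This is nonnegative if $t\ge1$. If $t<1$, log-concavity gives $\chi(t-h)\ge\chi(t)^{1-h/t}$, while (3.6) gives $\rho\ge\chi(t)^{h/t}$. So it is nonnegative in this case too.

Hence $\langle\delta_j,c\rangle\ge0$ for every $c\in Z$. Using $u\perp y_j$, $\|y_j\|\ge1/2$ and (3.7), we obtain

$$\|Ry_j-c\|^2-\|y_j-c\|^2=\frac2\beta\langle\delta_j,y_j-c\rangle+\frac{\|\delta_j\|^2}{\beta^2}\le\frac{h^2}\beta\Big(-\frac A4+\frac{49K^2}{\beta\varepsilon^2}\Big)<0.$$

Thus $R$ is well defined and nonexpansive. Its displacement is less than $7Kh/(\beta\varepsilon)\le Q/L$, so Lemma 2.3 completes the proof. □

**Lemma 3.7.** *Let $m=1$ and $\alpha_{n,1}=\alpha_n\in[a,b]$. In each of the following cases there is a consistent problem with $H=C=\ell^2$ for which some sequence generated by (1.2) has no weak limit.*

(a) *$\alpha_n=a$ for all $n$, $\{\lambda_n\}$ is nonincreasing and $\liminf\sqrt n\,\lambda_n=0$. Here the mapping can be taken single-valued.*

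(b) *$\liminf_n(\lambda_n+\dots+\lambda_{n+L})=0$ for every $L$. Here the mapping can be taken with compact convex values.*

*Proof.* **Step 1: the rounds.** Write $H$ as the orthogonal sum of the closed span of orthonormal vectors $e_*,e_0,e_1,\dots$ and of infinite-dimensional subspaces $W_1,W_2,\dots$. Let $P_r$ be the orthogonal projection onto

$$E_r=\operatorname{span}\{e_*,e_{r-1},e_r\}\oplus W_r.$$

Put $\varepsilon_r=2^{-r}/50$ and $\beta_r=2^{-r}a$, and let $Q_r$ be the corresponding integer of Lemma 3.6.

Starting from $n_0=1$, we shall choose integers $N_r\ge2$, $L_r\ge Q_rN_r$ and $\ell_r\ge n_{r-1}$, and put $n_r=\ell_r+N_rL_r$. Lemma 3.6, applied in $E_r$ with $e=e_{r-1}$ and $e'=e_r$, then provides $R_r,u_r,v_r,y_{r,j}$ and $\sigma_r$. Put

$$M_r=\frac{\sigma_r}{\min_{n\le n_r}\lambda_n},\qquad\zeta_r=\sum_{s<r}M_su_s.$$

The vector $\zeta_r$ depends only on earlier rounds. We require

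$$\frac{n_{r-1}Q_r}{L_r}\le\varepsilon_r,\qquad\|\zeta_r\|\sum_{n=n_r-2L_r}^{n_r}\lambda_n\le\varepsilon_r. \tag{3.8}$$

In case (a), take $\ell_r=n_{r-1}$, $N_r=\lceil\sqrt k\,\rceil+2$ and $L_r=Q_rN_r$. Then $n_r-2L_r\ge k$, so the sum in (3.8) is at most $12Q_r\sqrt k\,\lambda_k$. Both requirements hold for a suitable large $k$. Put $\eta_r=2^{-r}$.

In case (b), take $N_r=2$. Choose $L_r$ to meet the first requirement and then $\ell_r$ to meet the second. Put $\eta_r=a\varepsilon_r/\ell_r$.

**Step 2: the problem.** Let $A_r=(R_r-I)P_r$, and define

$$f(x)=\sum_rM_r\langle u_r,x\rangle^+,\qquad Tx=\Big\{x+\sum_r\mu_rA_rx:\ \eta_r\le\mu_r\le2^{-r}\text{ for all }r\Big\}.$$

The function $f$ is convex and lower semi-continuous, and $f\ge0=f(0)$.

Each $I+A_r=R_rP_r+(I-P_r)$ is nonexpansive and fixes $0$. The same holds for each $I+\sum\mu_rA_r$, since $\sum\mu_r\le1$. Hence $T$ is nonexpansive and $T0=\{0\}$. Each value of $T$ is a continuous affine image of a product of compact intervals, so it is compact and convex. In case (a) it is a singleton.

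If $p\in Tp$, then $\sum\mu_rA_rp=0$ for some positive weights. Since $2\langle A_rp,p\rangle\le-\|A_rp\|^2$, all the $A_rp$ vanish, and $Tp=\{p\}$. So we have a consistent problem.

**Step 3: an approximate orbit.** For $n_{r-1}\le n<n_r$, put

$$\hat w_n=y_{r,j}-\sum_{s>r}\varepsilon_sv_s,\qquad j=(n-\ell_r)^+.$$

Let $S_n=I+\alpha_n\sum_s\mu_sA_s$ with $\mu_s=\beta_s/\alpha_n$, except that $\mu_r=\eta_r$ when $n<\ell_r$. These weights are allowed in the definition of $T$. Thus $x_{n+1}=S_nJ_{\lambda_n}x_n$ is an instance of (1.2).

We have $P_r\hat w_n=y_{r,j}$. For $s<r$, the vector $P_s\hat w_n$ is a nonnegative combination of $e_s$ and $e_*$, so $A_s\hat w_n=0$. Since $v_s\in W_s$, Lemma 3.6(i) also gives

$$\langle u_s,\hat w_n\rangle=\begin{cases}\langle u_s,e_*\rangle\langle y_{r,j},e_*\rangle,&s<r,\\0,&s=r,\\\langle u_s,e_*\rangle\langle y_{r,j},e_*\rangle-\varepsilon_s\le0,&s>r.\end{cases}$$

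As $\sigma_r/\lambda_n\le M_r$, it follows that

$$\xi_n=\mathbf 1_{\{n>\ell_r\}}\frac{\sigma_r}{\lambda_n}u_r+\mathbf 1_{\{\langle y_{r,j},e_*\rangle>0\}}\,\zeta_r\in\partial f(\hat w_n).$$

By Lemma 3.6(iv), there are only four kinds of contributions to the sum $\sum\Delta_n$ of Lemma 3.5.

1. Before round $r$, the term $A_r$ contributes at most $n_{r-1}Q_r/L_r\le\varepsilon_r$ in total.
2. While $n_{r-1}\le n<\ell_r$, which occurs only in case (b), it contributes at most $\ell_r\eta_rQ_r/L_r\le\varepsilon_r$.
3. The vector $\zeta_r$ occurs only for $n_r-2L_r<n<n_r$. By (3.8) it contributes at most $\varepsilon_r$.
4. The step from $n_r-1$ to $n_r$, where $\xi_{n_r}=0$, contributes a further amount of at most $\|y_{r,N_rL_r}+\sigma_ru_r-e_r\|+\varepsilon_{r+1}\le4\varepsilon_r$.

Hence $\sum\Delta_n\le7\sum\varepsilon_r<1/5$. In each round, $\langle\hat w_n,e_*\rangle$ takes the value $0$ and a value at least $1/2$. Lemma 3.5 completes the proof. □

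These examples extend to any $m$ by taking $T_2=\dots=T_m=I$.

**Theorem 3.8.** *Let $m\ge1$, $\alpha_{n,i}\in[a,b]$ and $\lambda_n>0$. The parameters are admissible for all consistent problems if and only if*

$$\inf_n(\lambda_n+\dots+\lambda_{n+L})>0\quad\text{for some integer }L\ge0.$$

*For nonincreasing steps, this means $\inf\lambda_n>0$. The condition remains necessary if the mappings are required to have convex values.*

*Proof.* By Lemma 3.1(ii), $x_{n+1}-x_n\to0$. So sufficiency follows from Lemma 3.4 with $L_n=L$. Necessity is Lemma 3.7(b). □

**Theorem 3.9.** *Let $m\ge1$, and let $\alpha_{n,i}=\alpha_i\in(0,1)$ be independent of $n$. Let $\{\lambda_n\}$ be nonincreasing with $\lambda_{n+1}/\lambda_n=1+O(1/n)$. The parameters are admissible for the consistent problems with single-valued mappings if and only if*

$$\inf_n\sqrt n\,\lambda_n>0.$$

*Sufficiency does not need monotonicity, and necessity does not need the hypothesis on $\lambda_{n+1}/\lambda_n$.*

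*Proof.* Necessity is Lemma 3.7(a), with $a=b=\alpha_1$.

For sufficiency, write $x_{n+1}=SJ_{\lambda_n}x_n$, where $S:C\to C$ is the nonexpansive composition of the $m$ Mann steps. Put $s_n=\|x_{n+1}-x_n\|$ and $g_n=\|x_n-w_n\|$. Both sequences are square summable by Lemma 3.1(ii). By Lemma 2.1(i) and (ii), there is a constant $M$ with

$$s_{n+1}\le\|J_{\lambda_{n+1}}x_{n+1}-J_{\lambda_n}x_n\|\le s_n+Mg_n/n.$$

Consequently,

$$s_n\le\min_{n/2\le k\le n}s_k+M\Big(\sum_{k\ge n/2}g_k^2\Big)^{1/2}\Big(\sum_{k\ge n/2}k^{-2}\Big)^{1/2}=o(n^{-1/2}).$$

If $\inf\sqrt n\,\lambda_n>0$, both hypotheses of Lemma 3.4 hold with $L_n=\lfloor\sqrt n\rfloor$. □

For a single proximal mapping the threshold is lower, but it is still stronger than (1.1).

**Theorem 3.10.** *Let $m=1$ and $\alpha_{n,1}=\alpha\in(0,1]$, and let $\{\lambda_n\}$ be nonincreasing. The parameters are admissible for the consistent problems in which $C=H$ and $T_1$ is a proximal mapping if and only if*

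$$\inf_nn\lambda_n>0.$$

*If this condition fails, there is such a problem, with $T_1$ the projection onto a closed hyperplane of $\ell^2$, for which some sequence generated by (1.2) has no weak limit.*

*Proof.* Put $S=(1-\alpha)I+\alpha T_1$.

**Sufficiency.** By Lemma 2.1(iv), $S$ is the proximal mapping of some function $g$, and $\operatorname{arg\,min}g=F(T_1)$. We may assume that $\min f=\min g=0$. Put

$$\Phi_n=\lambda_nf(w_n)+\tfrac12\|w_n-x_{n+1}\|^2+g(x_{n+1}).$$

The minimizing properties of $x_{n+2}$ and $w_{n+1}$, together with $\lambda_{n+1}\le\lambda_n$, give

$$\Phi_{n+1}\le\lambda_{n+1}f(w_{n+1})+\tfrac12\|w_{n+1}-x_{n+1}\|^2+g(x_{n+1})\le\Phi_n.$$

Lemma 2.1(iii), applied to $f$ and to $g$, gives $2\Phi_n\le\|x_n-p\|^2-\|x_{n+1}-p\|^2$ for $p\in\mathcal F$. Thus $\{\Phi_n\}$ is nonincreasing and summable, and $n\Phi_n\to0$. If $\inf n\lambda_n>0$, then $f(w_n)\to0$, $g(x_{n+1})\to0$ and $w_n-x_{n+1}\to0$. All weak cluster points lie in $\mathcal F$, and they coincide as in Lemma 3.1(iii).

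**Necessity.** Suppose that $\liminf n\lambda_n=0$. Let $V$ be a Hilbert space with orthonormal basis $e_*,e_0,e_1,\dots$. Let $H=V\times\mathbb R$, and let $T_1$ be the projection onto $V\times\{0\}$. Then $S(y,t)=(y,(1-\alpha)t)$. Put $\varepsilon_r=2^{-r}/50$.

**Step 1: a polygon from $e_{r-1}$ to $e_r$.** Choose a positive integer $Q_r$ such that $\theta_r=\pi/(2Q_r)$ satisfies $\cos^{2Q_r}\theta_r\ge1-\varepsilon_r$. Define

$$\Gamma_r(\theta)=\begin{cases}\cos\theta\,e_{r-1}+\sin\theta\,e_*,&0\le\theta\le\pi/2,\\ \sin\theta\,e_*-\cos\theta\,e_r,&\pi/2\le\theta\le\pi.\end{cases}$$

Put $p_{r,j}=(\cos\theta_r)^j\,\Gamma_r(j\theta_r)$ for $0\le j\le2Q_r$. For $j\ge1$, let the unit vector $\nu_{r,j}$ be the left derivative of $\Gamma_r$ at $j\theta_r$. Direct computation gives

$$p_{r,j}-p_{r,j-1}=(\cos\theta_r)^{j-1}\sin\theta_r\,\nu_{r,j},\qquad\langle\nu_{r,j},p_{r,j}\rangle=0, \tag{3.9}$$

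$$\langle\nu_{r,j},p_{r,l}\rangle\ge0\quad(l\ge j),\qquad\langle\nu_{r,j},e_s\rangle\ge0\quad(s\ge r). \tag{3.10}$$

The polygon lies in the unit ball, has length at most $\pi$, starts at $e_{r-1}$ and ends within $\varepsilon_r$ of $e_r$.

**Step 2: the times and the function.** Choose an integer $B_r\ge2$ with $6Q_r/(\alpha\sqrt{B_r})\le\varepsilon_r$. Starting from $n_0=0$, choose integers $\ell_r>n_{r-1}$ recursively, and put

$$\ell_{r,j}=\ell_rB_r^{\,j},\qquad n_r=\ell_{r,2Q_r},\qquad\mu_{r,j}=\sqrt{B_r}/\ell_{r,j},\qquad M_r=1/\lambda_{n_r}.$$

The ratio $n_r/\ell_r$ does not depend on $\ell_r$, and $\liminf n\lambda_n=0$. We can therefore arrange that

$$\sum_{j=1}^{2Q_r}\mu_{r,j}\le\frac{\varepsilon_r^2}2,\qquad2n_r\lambda_{\ell_r}\sum_{s<r}M_s\le\varepsilon_r. \tag{3.11}$$

For $y\in V$, define

$$\Psi_r(y)=\Big(\sum_{s\ge r}\sum_{j=1}^{2Q_s}\mu_{s,j}\big(\langle\nu_{s,j},y\rangle^-\big)^2\Big)^{1/2},\qquad U_r(y)=\sum_{s\ge r}\sum_{j=1}^{2Q_s}\mu_{s,j}\langle\nu_{s,j},y\rangle^-\nu_{s,j}.$$

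Each $\Psi_r$ is convex and $\varepsilon_r$-Lipschitz, with $\Psi_r(0)=0$ and $\Psi_{r+1}\le\Psi_r$. Where $\Psi_r>0$, we have $\nabla\Psi_r=-U_r/\Psi_r$. Let

$$f=\sum_rf_r,\qquad f_r(y,t)=M_r\big(\Psi_r(y)-t\big)^+.$$

Then $f$ is convex and lower semi-continuous, and $f\ge0=f(0)$. So the problem is consistent.

**Step 3: an approximate orbit.** Round $r$ consists of the indices $n_{r-1}<n\le n_r$. For $n_{r-1}<n\le\ell_r$, put $y_n=e_{r-1}$. In *phase* $(r,j)$, which consists of the indices $\ell_{r,j-1}<n\le\ell_{r,j}$, put

$$y_n=p_{r,j}+(1+\alpha\mu_{r,j})^{-(n-\ell_{r,j-1})}(p_{r,j-1}-p_{r,j}).$$

Since $\mu_{r,j}(\ell_{r,j}-\ell_{r,j-1})\ge\sqrt{B_r}/2$, this phase ends within $2/(\alpha\sqrt{B_r})$ of $p_{r,j}$.

For $n$ in round $r$, put $t_n=\Psi_r(y_n)$ and $\hat w_n=(y_n,t_n)$. The functions $f_s$ with $s\ge r$ vanish at $\hat w_n$. Since $\alpha t_n/\lambda_n\le M_r$,

$$-\frac\alpha{\lambda_n}\big(U_r(y_n),t_n\big)\in\partial f_r(\hat w_n).$$

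This includes the case $t_n=0$, where the vector is zero.

Choose a subgradient $\zeta_n$ of $\sum_{s<r}f_s$ at $\hat w_n$. Its norm is at most $2\sum_{s<r}M_s$. For $n\le\ell_r$ we take $\zeta_n=0$, which is possible because (3.10) gives $\Psi_s(e_{r-1})=\Psi_r(e_{r-1})$ for $s<r$. Then

$$\xi_n=\zeta_n-\frac\alpha{\lambda_n}\big(U_r(y_n),t_n\big)\in\partial f(\hat w_n),$$

and the errors in Lemma 3.5 satisfy

$$\Delta_n\le\|y_{n-1}-y_n+\alpha U_r(y_n)\|+|t_{n-1}-t_n|+\lambda_n\|\zeta_n\|. \tag{3.12}$$

**Step 4: summing the errors.** By (3.11), the last terms in (3.12) add up to at most $\varepsilon_r$ in round $r$. The middle terms add up to at most $\pi\varepsilon_r$ within round $r$, and the passage to round $r+1$ adds at most $\varepsilon_r$.

For the first terms, consider the summand of $U_r(y_n)$ with index $(s,j)$. It vanishes after phase $(s,j)$, by (3.10). Before that phase, its total contribution is at most $\mu_{s,j}\ell_{s,j-1}=1/\sqrt{B_s}$.

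During phase $(r,j)$, (3.9) gives

$$y_{n-1}-y_n+\alpha\mu_{r,j}\langle\nu_{r,j},y_n\rangle^-\nu_{r,j}=0,$$

except at the first index of the phase. There the left side equals $y_{n-1}-p_{r,j-1}$, whose norm is at most $2/(\alpha\sqrt{B_r})$. Finally, the passage to round $r+1$ contributes $\|y_{n_r}-e_r\|\le2/(\alpha\sqrt{B_r})+\varepsilon_r$. So the first terms add up to at most

$$\sum_r\Big(\frac{2Q_r}{\sqrt{B_r}}+\frac{4Q_r}{\alpha\sqrt{B_r}}+\varepsilon_r\Big)\le2\sum_r\varepsilon_r.$$

Altogether, $\sum\Delta_n\le8\sum\varepsilon_r<1/5$. We have $\langle y_n,e_*\rangle=0$ at $n=\ell_r$, and $\langle y_n,e_*\rangle\ge1-2\varepsilon_r$ at $n=\ell_{r,Q_r}$. Lemma 3.5, with the unit vector $(e_*,0)$, completes the proof. □

**Corollary 3.11.** *The following hold for consistent problems.*

(i) *With constant coefficients in $(0,1)$, no nonincreasing square summable sequence $\{\lambda_n\}$ is admissible for single-valued nonexpansive mappings. In particular, $\lambda_n=1/n$ is not admissible.*

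(ii) *Let $\lambda_n=1/(n\log(n+1))$. There are two proper, convex and lower semi-continuous functions on $\ell^2$ with a common minimizer such that alternating their proximal steps, both of size $\lambda_n$, produces a sequence with no weak limit from some starting point.*

*Proof.* A nonincreasing square summable sequence satisfies $\sqrt n\,\lambda_n\to0$, so (i) follows from the necessity part of Theorem 3.9. For (ii), apply Theorem 3.10 with $\alpha=1$, taking the indicator function of the hyperplane as the second function. □

**Remark 3.12.** The three thresholds are infinite-dimensional phenomena. For a consistent problem with coefficients in $[a,b]$ and $\sum\lambda_n=\infty$, the first part of the proof of Theorem 3.2 gives a weak cluster point in $\mathcal F$, whatever the domain of $f$. In finite dimensions, Lemma 3.1(i) then yields convergence. For single-valued mappings and general $f$, we have not determined the exact condition when the steps or the coefficients vary irregularly.
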